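# Private federated U-statistics without secure computation: the price of the discretization and of the graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately two data holders can compute a U-statistic under differential privacy when they may interact freely but cannot use secure computation. With $n$ records each, secure computation achieves a Mean Squared Error (MSE) of order $(n\epsilon)^{-2}$, whatever the number $t$ of values a record can take. We show that without it, for every fixed degree $k\ge2$, the optimal MSE for worst-case bounded kernels is, up to logarithmic factors,

$$\frac1{(n\epsilon)^2}+\min\Big\{\frac t{(n\epsilon)^3},\ \frac1{n\epsilon}\Big\}.$$

Secure computation thus becomes necessary at $t\approx n\epsilon$, and from $t\approx(n\epsilon)^2$ on, publishing synthetic data is optimal. For partial U-statistics, which average over the edges of a graph, we obtain matching bounds in a range of $t$ in terms of the energy of the graph. Two regular graphs of the same degree $d$ can have optimal errors that differ by a factor $d$.

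## 1 Introduction

A U-statistic of degree $k$ averages a kernel $f$ over all $k$-tuples of a dataset. Rank correlations and many risks used in metric learning and ranking have this form. They are awkward in federated learning, because one tuple can mix the records of different owners.

Sinh and Ramon [1] resolve this with Multi-Party Computation (MPC). They evaluate $f$ securely on the edges of a nearly regular hypergraph and add one noise term for Differential Privacy (DP). The resulting privacy error does not depend on the size $t$ of the discretized domain. It depends on the hypergraph only through its size and maximal degree. The errors of their baselines, by contrast, grow with $t$.

In this paper we ask how much of this advantage is inherent. We put the alternative to MPC in a very favorable position. The parties are merged into just two holders, each of which may process its own records in any way, and the number of rounds is unlimited. *What is then the best possible error, as a function of the discretization and of the graph?*

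### 1.1 Related works

Bell et al. [2] give local DP protocols for degree 2, and a more accurate protocol based on two-party secure computation.

Ghazi et al. [3] characterize the non-interactive local error through the factorization norm $\gamma_2$ of the kernel, which is at most $\sqrt t$. Their algorithm needs only vector sums. With noise at the central level, it has MSE $\tilde O(t/(n\epsilon)^2)$ for arbitrary bounded kernels. They also give a three-round local algorithm that removes the dependence on $\gamma_2$ when $n$ is a large enough polynomial in $\gamma_2$. Our protocols build on their idea of first subtracting a rough estimate obtained by projection [4]. Related corrections appear in [5, 6]. Feldman and Ghazi [7] compare $k$-wise and unary statistical queries.

Our model is that of McGregor et al. [8]. They prove that the inner product of two $n$-bit vectors needs error $\tilde\Omega(\sqrt n)$, and that some function of sensitivity 1 needs linear error. Haitner et al. [9] show that beating the first bound requires public-key cryptography. The direct encoding of an inner product as a complete U-statistic gives a lower bound of only about $n^{-3}$ on the MSE, which is below the central noise. Local lower bounds do not apply either, since a holder sees $n$ records at once. We know of no earlier lower bound that separates this model from central DP for complete U-statistics.

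Hadar et al. [10] bound what a short interactive protocol can learn about a correlation. Their result inspired Lemma B.1, where privacy replaces the limit on communication.

### 1.2 Contributions

- We determine the optimal error of complete U-statistics for every fixed degree and every $t$, up to logarithmic factors (Theorem 4.1). The upper bound improves on $t/(n\epsilon)^2$ by a factor of up to $n\epsilon$.
- We show that the error of a partial U-statistic is governed by the singular values of its graph (Theorem 4.2).
- We derive both lower bounds from one inequality, which holds for an explicit kernel and any number of rounds (Theorem 4.3).

Section 2 fixes notation and Section 3 describes the protocols. Section 4 states their properties and their optimality. Section 5 compares them with earlier work, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

**Notations.** We write $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator norm, the Frobenius norm and the sum of the singular values. The letter $C$ denotes absolute constants that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide constants and powers of $\log(nt/\delta)$ that depend only on $k$.

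**U-statistics.** Records lie in a set $\mathbb X$ of size $t$. Alice holds $x\in\mathbb X^n$ and Bob holds $y\in\mathbb X^n$. A kernel is a symmetric function $f:\mathbb X^k\to[-1,1]$. The complete U-statistic $U_f$ is its average over all $k$-subsets of the $2n$ records.

Let $p$ be the empirical distribution of these records, and let $V(F)$ be the mean of a function $F$ whose arguments are drawn independently from $p$. Bounding the probability of drawing a record twice gives $|U_f-V(f)|\le k^2/(2n)$.

**Partial U-statistics.** For $k=2$ and a nonempty set $E\subseteq[n]\times[n]$, let

$$U_{f,E}=\frac1{|E|}\sum_{(i,j)\in E}f(x_i,y_j).$$

Let $G\in\{0,1\}^{n\times n}$ be the matrix of this bipartite graph and $d$ its maximal degree. Up to a factor 2, $\|G\|_*$ is known as the energy of the graph.

**Definition 2.1 (Hereditary energy).** Let

$$\kappa=\max_{1\le r\le n}\ \max_{|I|=|J|=r}\ \frac{\|G_{I\times J}\|_*}{\sqrt r},$$

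and let $r_*$ be the largest $r$ attaining the maximum.

By Cauchy–Schwarz, $\kappa^2\le\min\{|E|,r_*d\}$. By König's theorem the graph has a matching of size at least $|E|/d$. Since the trace is at most the nuclear norm, this gives $\kappa^2\ge|E|/d$.

**Differential Privacy.** A random output is $(\epsilon,\delta)$-DP if its laws $P,P'$ on any two datasets differing in one record satisfy $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$. We use three known tools, with $\epsilon\le1$ and $\delta\le1/e$.

- **(F1) Gaussian mechanism [11].** Suppose that $N$ adaptively chosen vectors are released. The $j$-th has Euclidean sensitivity at most $2\Delta_j$, where $\Delta_j$ is determined by earlier messages, and it receives noise $\mathcal N(0,\tau^2\Delta_j^2I)$. The result is $(\epsilon,\delta)$-DP if $\tau^2\ge18N\ln(1/\delta)/\epsilon^2$. We always take $\tau^2$ to be twice this value, and call $\Delta_j$ the *scale* of the release.
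- **(F2) Projection [4].** Let $v$ belong to a compact convex set $\mathcal K$, let $Z$ be a centered Gaussian vector, and let $\tilde v$ be the projection of $v+Z$ on $\mathcal K$. Then $\|\tilde v-v\|^2\le\langle Z,\tilde v-v\rangle$. Hence $\|\tilde v-v\|\le\|Z\|$ and $\mathbb E\|\tilde v-v\|^2\le\mathbb E\max_{u\in\mathcal K}\langle Z,u\rangle$.
- **(F3) Synthetic data [12].** For every finite set $\mathcal Q$ of functions $\mathbb X\to[-1,1]$, there is an $(\epsilon,\delta)$-DP algorithm that maps $n$ records to a distribution on $\mathbb X$ with the following property. With probability at least $1-1/n$, it reproduces the empirical mean of every function in $\mathcal Q$ within $\mathrm{polylog}(nt|\mathcal Q|/\delta)/\sqrt{n\epsilon}$.

## 3 Proposed protocols

**Threat model.** Alice and Bob have independent private coins and exchange any finite number of messages. The transcript $\Pi$ must be $(\epsilon,\delta)$-DP, and the output is a function of $\Pi$. There is no dealer and no computational assumption. We use the standard rectangle property of such protocols: independent inputs remain independent given $\Pi$.

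**Noisy means.** For a public map $\phi$ from $\mathbb X$ to a Euclidean unit ball, each holder releases the sum of $\phi$ over its records at scale 1. Adding the two messages and dividing by $2n$ gives

$$\mathsf{Mean}(\phi)=V(\phi)+\mathcal N(0,\sigma^2I),\qquad \sigma=\tau/(\sqrt2\,n).$$

**Complete statistics.** Protocol 1 lowers the degree one step at a time. To allow the recursion, it treats a whole family of functions at once. They need not be symmetric.

> **Protocol 1: $\mathsf{Est}_j$**
>
> **Input:** public functions $F_w:\mathbb X^j\to[-1,1]$, $w\in\mathcal W$.
>
> **Output:** estimates in $[-1,1]$ of the numbers $V(F_w)$.
>
> If $j=1$, let $\phi=(F_w)_w/\sqrt{|\mathcal W|}$. Project $\mathsf{Mean}(\phi)$ on the convex hull of $\phi(\mathbb X)$, multiply by $\sqrt{|\mathcal W|}$, and return the result. Otherwise:
>
> 1. *Rough phase.* Run $\mathsf{Est}_{j-1}$ on the functions $F_w(a,\cdot)$, $(w,a)\in\mathcal W\times\mathbb X$. Call the results $c_w(a)$.
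> 2. *Histogram phase.* Let $\hat p=\mathsf{Mean}(a\mapsto e_a)$, where $e_a$ is the one-hot vector of $a$.
> 3. *Correction phase.* Define
> $$F'_w(a_2,\dots,a_j)=c_w(a_2)+\sum_{a}\hat p(a)\big(F_w(a,a_2,\dots,a_j)-c_w(a)\big)$$
> and $\Lambda=\max\{1,\max_w\|F'_w\|_\infty\}$. Run $\mathsf{Est}_{j-1}$ on $(F'_w/\Lambda)_w$, multiply by $\Lambda$, and clip to $[-1,1]$.

If $t\le(n\epsilon)^2$, the holders run $\mathsf{Est}_k$ on $\{f\}$. Otherwise each publishes synthetic data for the $t^{k-1}$ functions $f(\cdot,a_2,\dots,a_k)$. The output is then the mean of $f$ under independent draws from the average of the two synthetic distributions.

**Partial statistics.** Lemma A.1 partitions $[n]\times[n]$ into $O(\log^2n)$ rectangles $I\times J$. On each of them, after exchanging the holders if necessary, there are vectors $L_i,R_j$ and numbers $a,b$ with

$$G_{ij}=\langle L_i,R_j\rangle,\qquad\|L_i\|\le a,\qquad\|R_j\|\le b,\qquad a^2b^2|J|\le4\kappa^2.\tag{1}$$

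The holders run Protocol 2 on every rectangle, add the results and divide by $|E|$.

> **Protocol 2: one rectangle**
>
> Alice forms $u=\sum_{i\in I}L_i\otimes e_{x_i}$ and Bob forms $v=\sum_{j\in J}R_j\otimes f(\cdot,y_j)$. The target is $\langle u,v\rangle$.
>
> 1. *Rough phase.* Alice releases $u$ at scale $a$, giving $\hat u$. Bob releases $v$ at scale $b\sqrt t$. His message is projected on the convex hull of the possible values of $v$, giving $\tilde v$.
> 2. *Correction phase.* Alice releases $\langle u,\tilde v\rangle$ at scale $d$. Bob releases $\langle\hat u,v\rangle$ at scale $\Lambda=\max_{j\in J,\,c\in\mathbb X}|\langle\hat u,R_j\otimes f(\cdot,c)\rangle|$.
> 3. *Output.* Return the sum of these two releases minus $\langle\hat u,\tilde v\rangle$.

## 4 Properties

**Privacy.** Both protocols consist of Gaussian releases whose sensitivity is at most twice their scale. For Alice's second release in Protocol 2, this holds because $\tilde v$ is a convex combination of vectors coming from actual datasets. Each holder makes $2^k-1$ releases for a complete statistic and $O(\log^2n)$ for a partial one. Privacy follows from (F1), or from (F3) when synthetic data is used.

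**Utility and optimality.** Let

$$\mathrm{MSE}^*_k=\sup_f\ \inf_{\text{protocols}}\ \max_{x,y}\ \mathbb E\,(\text{output}-U_f)^2,$$

and define $\mathrm{MSE}^*_E$ in the same way for $U_{f,E}$. In the next two theorems, $n\ge\max\{k,3\}$, $t\ge2$ and $0<\delta\le n^{-14}$.

**Theorem 4.1 (Complete statistics).** For every fixed $k\ge2$ and all $1/n\le\epsilon\le1$,

$$\mathrm{MSE}^*_k=\tilde\Theta\Big(\frac1{(n\epsilon)^2}+\min\Big\{\frac t{(n\epsilon)^3},\frac1{n\epsilon}\Big\}\Big).$$

**Theorem 4.2 (Partial statistics).** Let $\epsilon=1$. For every graph,

$$\mathrm{MSE}^*_E=\tilde O\Big(\frac{d^2+t\kappa^2}{|E|^2}\Big).$$

There is an absolute constant $C_0$ such that this bound is tight whenever $C_0|E|/\kappa^2\le t\le r_*$. In particular it is tight for $C_0d\le t\le r_*$.

Both lower bounds lose only a factor $O(\log^3n)$. They also hold for pure DP.

**The hard kernel.** Let $T$ be a power of two, and let $A$ be the symmetric $T\times T$ Sylvester–Hadamard matrix. Its entries are $\pm1$ and $AA^\top=TI$. On $\Omega=[T]\times\{\pm1\}$ define

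$$h\big((a,\zeta),(b,\zeta')\big)=\zeta\zeta'A_{ab}.$$

**Theorem 4.3.** Let $G,W$ be real $s\times s$ matrices with $\|W\|\le1$. Let $\rho\ge s^{-1/2}$ bound the Euclidean norms of all rows and columns of $W$. Suppose that a $(1,(sT)^{-4})$-DP protocol on $\Omega^s\times\Omega^s$ estimates

$$S(x,y)=\sum_{i,j}G_{ij}\,h(x_i,y_j)$$

with MSE at most $R^2$ on every input. Then

$$\sum_{i,j}G_{ij}W_{ij}\ \le\ C\sqrt{s/T}\,\big(R+\|G\|_F\big)+C\rho R\log^{3/2}(2sT).$$

The proof gradually correlates Alice's records with Bob's in the direction $W$, which raises the mean of $S$. Lemma B.1 shows that a private transcript reacts weakly to such a perturbation, but only when the starting inputs are independent. We therefore build the correlation from a *signed* density, a matching polynomial. For this density, the derivative at every stage is a signed average of perturbations of independent inputs. Lemma B.2 shows that its negative part is small.

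## 5 Comparison

The table gives the worst-case MSE for complete statistics of fixed degree, omitting logarithmic factors.

| Protocol | Secure evaluation of $f$ | $t\le n\epsilon$ | $n\epsilon\le t\le(n\epsilon)^2$ | $t\ge(n\epsilon)^2$ |
|---|---|---|---|---|
| Sinh–Ramon [1], all tuples | yes | $(n\epsilon)^{-2}$ | $(n\epsilon)^{-2}$ | $(n\epsilon)^{-2}$ |
| Ghazi et al. [3], one round of sums, $k=2$ | no | $t(n\epsilon)^{-2}$ | $t(n\epsilon)^{-2}$ | $1$ |
| Synthetic data (F3) | no | $(n\epsilon)^{-1}$ | $(n\epsilon)^{-1}$ | $(n\epsilon)^{-1}$ |
| **This work, upper and lower bound** | no | $(n\epsilon)^{-2}$ | $t(n\epsilon)^{-3}$ | $(n\epsilon)^{-1}$ |

**Discretization.** Records of $2\log_2(n\epsilon)$ bits already suffice for MPC to gain a factor $\tilde\Omega(n\epsilon)$ over every protocol in our model. For records of half that length, it gains only logarithmic factors.

**One record per party.** Protocol 1 uses only noisy means. In the setting of [1], it can be run with secure aggregation and one shared noise vector per sum. For $t\le n\epsilon$, a statistic of degree $k$ thus reduces to $2^k-1$ vector statistics of degree 1, with a logarithmic loss.

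Conversely, consider any number of adaptive sums whose noise is added once and calibrated as in (F1). Two holders can simulate them privately by each adding half of the variance. The lower bound of Theorem 4.1 therefore applies to all such reductions.

**Choice of the graph.** With MPC and $\epsilon=1$, every regular graph has a privacy error of order $n^{-2}$. Without MPC, $d$-regular graphs differ.

- For a disjoint union of complete $d\times d$ blocks, an $r\times r$ submatrix has nuclear norm at most $r$, with equality for $r=n$. So $\kappa^2=r_*=n$, and $\mathrm{MSE}^*_E=\tilde\Theta(t/(d|E|))$ for $C_0d\le t\le n$.
- For a graph without 4-cycles, $\operatorname{tr}((GG^\top)^2)\le2nd^2$. Hölder's inequality gives $\|G\|_*^2\ge(nd)^3/(2nd^2)$. So $|E|/2\le\kappa^2\le|E|$ and $r_*\ge n/2$, and $\mathrm{MSE}^*_E=\tilde\Theta(t/|E|)$ for $2C_0\le t\le n/2$.

## 6 Conclusion

For two holders, we have determined what secure computation buys for complete U-statistics of any fixed degree. For partial U-statistics, we have identified the graph parameter that controls the error.

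The lower bounds concern worst-case kernels. The complete Kendall and Gini statistics are not hard, since their factorization norms are at most polylogarithmic [3]. We leave open the optimal error of each individual kernel, the dependence on a growing degree, and Theorem 4.2 for small $\epsilon$ or outside the stated range of $t$.

## Appendix A. Analysis of the protocols

We use two standard bounds for $N$ centered Gaussian variables of variance at most $v$. Their expected maximum is at most $\sqrt{2v\ln N}$, and their expected largest square is at most $Cv\log(2N)$.

### A.1 Upper bound in Theorem 4.1

**Small alphabets.** Let $t\le(n\epsilon)^2$. Then $\sigma=\tilde O(1/(n\epsilon))$ and $t\sigma^2=\tilde O(1)$. Every call to $\mathsf{Est}_j$ satisfies $|\mathcal W|t^j\le t^k$.

Let $\alpha_j$ be the supremum, over such families and all datasets, of the MSE averaged over $w$. Let $\alpha'_j$ be the same supremum for $|\mathcal W|=1$. By (F2),

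$$\alpha_1\le\sigma\sqrt{2\ln t},\qquad\alpha'_1\le\sigma^2.$$

For $j\ge2$, write $\hat p=p+z$ and $r_w(a)=V(F_w(a,\cdot))-c_w(a)$. By the definition of $F'_w$,

$$V(F'_w)=\langle p,c_w\rangle+\langle\hat p,r_w\rangle=V(F_w)+\langle z,r_w\rangle.$$

The noise $z$ is independent of $r_w$. So the average over $w$ of $\mathbb E\langle z,r_w\rangle^2$ is at most $t\sigma^2\alpha_{j-1}$.

Given the rough phase, each value of $F'_w$ is a number in $[-3,3]$ plus a centered Gaussian of variance at most $4t\sigma^2$. There are at most $t^k$ such values, so $\mathbb E\Lambda^2\le K$ for some $K=\tilde O(1)$. Conditioning on $F'$ in the last phase gives

$$\alpha_j\le2t\sigma^2\alpha_{j-1}+2K\alpha_{j-1},\qquad\alpha'_j\le2t\sigma^2\alpha_{j-1}+2K\alpha'_{j-1}.$$

By induction, $\alpha_j=\tilde O(\sigma)$ and $\alpha'_k=\tilde O(\sigma^2+t\sigma^3)$.

**Large alphabets.** By (F3), with probability at least $1-2/n$, the averaged synthetic distribution $\tilde p$ agrees with $p$ within $\tilde O((n\epsilon)^{-1/2})$ on every function $f(\cdot,a_2,\dots,a_k)$. Replace $p$ by $\tilde p$ in one argument of $f$ at a time. By symmetry, each of the $k$ steps changes the mean by at most this amount. The MSE is therefore $\tilde O(1/(n\epsilon))$.

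In both cases, passing from $V(f)$ to $U_f$ adds $O(k^4/n^2)$. ∎

### A.2 Upper bound in Theorem 4.2

**Lemma A.1.** The set $[n]\times[n]$ has a partition into $O(\log^2n)$ rectangles, each satisfying (1) or its transpose.

*Proof.* Consider a submatrix with at most $r$ rows and at most $r$ columns, starting with $r=n$. Its nuclear norm is at most $\kappa\sqrt r=r\eta$, where $\eta=\kappa/\sqrt r$. Its singular value decomposition gives $G_{ij}=\langle L_i,R_j\rangle$ with $\sum_i\|L_i\|^2=\sum_j\|R_j\|^2\le r\eta$.

Call an index *light* if its vector has squared norm at most $2\eta$. Sort the other indices into classes with squared norm in $(2^l\eta,2^{l+1}\eta]$, for $1\le l\le\log_2r$. Class $l$ has at most $r/2^l$ members on each side.

Every column class $J$, including the light one, thus has a norm bound $b$ with $b^2|J|\le2r\eta$. Paired with the light rows, it satisfies (1), since $2\eta\cdot2r\eta=4\kappa^2$. In the same way, pair the light columns with each class of non-light rows.

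The remaining submatrix has at most $r/2$ rows and at most $r/2$ columns. We recurse on it. There are $O(\log n)$ levels with $O(\log n)$ rectangles each. ∎

On one rectangle, the output of Protocol 2 without the noise of step 2 is

$$\langle u,\tilde v\rangle+\langle\hat u,v\rangle-\langle\hat u,\tilde v\rangle=\langle u,v\rangle+\langle\hat u-u,\,v-\tilde v\rangle.$$

The maximum in (F2) splits into one maximum for each $j\in J$, so $\mathbb E\|v-\tilde v\|^2\le|J|\,\tau b^2t\sqrt{2\ln t}$. Alice's noise is independent of $\tilde v$. The last term above therefore has mean square $\tau^2a^2\,\mathbb E\|v-\tilde v\|^2=\tilde O(t\kappa^2)$.

Each inner product in the definition of $\Lambda$ is a number in $[-d,d]$ plus a centered Gaussian of variance at most $\tau^2a^2b^2t$. The noise of step 2 hence has mean square $\tau^2(d^2+\mathbb E\Lambda^2)=\tilde O(d^2+t\kappa^2)$. Summing the root mean square errors over the rectangles proves the bound. ∎

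## Appendix B. Proof of Theorem 4.3

Let $\mu$ be the uniform distribution on $\Omega$, and put $\delta=(sT)^{-4}$. The kernel $h$ has mean zero in each argument under $\mu$. As an integral operator on $L^2(\mu)$, it has norm $T^{-1/2}$.

### B.1 What a transcript reveals about a bilinear form

Let the inputs $X_1,\dots,X_s,Y_1,\dots,Y_s$ be independent, with laws $p_i\ge\mu/2$ and $q_j\ge\mu/2$. Choose an orthonormal basis of the mean-zero functions in $L^2(p_i)$, and let $Z_i$ list its values at $X_i$. Then

$$\mathbb EZ_i=0,\qquad\mathbb EZ_iZ_i^\top=I,\qquad\|Z_i\|^2=1/p_i(X_i)-1\le4T.$$

Let $Z$ be the concatenation of the $Z_i$, and define $Z'$ in the same way for Bob.

**Lemma B.1.** For every $(1,\delta)$-DP protocol and every matrix $M$,

$$\mathbb E\big(\mathbb E[Z^\top MZ'\mid\Pi]\big)^2\le Cs\|M\|^2.$$

*Proof.* **Step 1: good transcripts.** Let $P,P'$ be the laws of the transcript on two neighboring inputs. The event $O$ where the density of $P$ exceeds $e^2$ times that of $P'$ satisfies $P(O)\le P(O)/e+\delta$. The event $O'$ with the roles exchanged satisfies $e^2P(O')\le eP(O')+\delta$. So the density ratio lies in $[e^{-2},e^2]$ except with $P$-probability $2\delta$.

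Define

$$\ell_i(c)=\mathbb P(X_i=c\mid X_{-i},\Pi)/p_i(c),$$

which is always at most $4T$. By the rectangle property, conditioning also on $Y$ does not change $\ell_i$. Bayes' rule and a union bound over the $2T$ values of $c$ show that, except with probability $4T\delta$, all values of $\ell_i$ lie in $[e^{-4},e^4]$.

Call a transcript *good* if, for each of the $2s$ records, this exception has conditional probability at most $1/(4T)$. By Markov's inequality, a transcript is bad with probability at most $32sT^2\delta$.

**Step 2: the posterior covariance.** Fix a good transcript. All moments in this step are conditional on it. With $K=80$, we have $\mathbb E\max_c\ell_i(c)\le K$ and $\mathbb E\min_c\ell_i(c)\ge1/K$. Put

$$U_i=\mathbb E[Z_i\mid X_{-i}],\qquad\Sigma_i=\mathbb E\operatorname{Cov}(Z_i\mid X_{-i}),\qquad D_i=\operatorname{Cov}(Z_i)=\Sigma_i+\operatorname{Cov}(U_i).$$

Parseval's identity gives $\|U_i\|^2=\sum_cp_i(c)\ell_i(c)^2-1\le\max_c\ell_i(c)$. Also, the variance of a function under $\ell_ip_i$ lies between $\min\ell_i$ and $\max\ell_i$ times its variance under $p_i$, and the same holds for second moments. Hence

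$$\mathbb E\|U_i\|^2\le K,\qquad\Sigma_i\succeq I/K,\qquad D_i\preceq KI.$$

Let $\Sigma=\operatorname{Cov}(Z)$, $D=\bigoplus_iD_i$ and $\Gamma=D^{-1/2}\Sigma D^{-1/2}$. The determinant of $\Sigma$ is the product of the determinants of its successive Schur complements. The $i$-th complement is the error covariance of the best affine predictor of $Z_i$ from $Z_1,\dots,Z_{i-1}$, so it dominates $\Sigma_i$. Therefore

$$-\ln\det\Gamma\le\sum_i\ln\frac{\det D_i}{\det\Sigma_i}\le\sum_i\operatorname{tr}\big(\Sigma_i^{-1}\operatorname{Cov}(U_i)\big)\le K^2s.$$

The diagonal blocks of $\Gamma$ are identities, so its eigenvalues $\omega$ satisfy $\sum(\omega-1-\ln\omega)\le K^2s$. Each summand is at least $(\omega-1)^2/4$ if $\omega\le2$, and at least $(\omega-1)/4$ if $\omega>2$. Splitting the spectrum at 2 gives

$$\Gamma-I=P_0+\Delta_0,\qquad P_0\succeq0,\quad\operatorname{tr}P_0\le Cs,\quad\|\Delta_0\|\le1,\quad\|\Delta_0\|_F^2\le Cs.$$

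Let $\Xi$ be $ZZ^\top$ with its diagonal blocks set to zero. Let $H=\mathbb E\Xi$ and $u=\mathbb EZ$. The blocks of $u$ satisfy $\|u_i\|^2\le K$, and

$$H=uu^\top+D^{1/2}(\Gamma-I)D^{1/2}-\bigoplus_iu_iu_i^\top.$$

Taking $P=uu^\top+D^{1/2}P_0D^{1/2}$, we obtain

$$H=P+\Delta,\qquad P\succeq uu^\top,\quad\operatorname{tr}P\le Cs,\quad\|\Delta\|\le C,\quad\|\Delta\|_F^2\le Cs.\tag{2}$$

The same holds for Bob, with primes.

**Step 3: averaging over transcripts.** Now regard $u=\mathbb E[Z\mid\Pi]$ and $H=\mathbb E[\Xi\mid\Pi]$, and likewise $u'$ and $H'$, as functions of an arbitrary transcript. Unconditionally, $\Xi$ and $\Xi'$ are independent and have mean zero. They are also independent given $\Pi$. Thus

$$\mathbb E\operatorname{tr}(HMH'M^\top)=\mathbb E\operatorname{tr}(\Xi M\Xi'M^\top)=0.\tag{3}$$

Conditional independence also gives $\mathbb E[Z^\top MZ'\mid\Pi]=u^\top Mu'$.

On a good transcript, expand the trace using (2). The term containing $P$ and $P'$ is at least $(u^\top Mu')^2$. The absolute values of the other three terms are at most $\|M\|^2$ times $\|\Delta'\|\operatorname{tr}P$, $\|\Delta\|\operatorname{tr}P'$ and $\|\Delta\|_F\|\Delta'\|_F$, respectively. So

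$$(u^\top Mu')^2-\operatorname{tr}(HMH'M^\top)\le Cs\|M\|^2.$$

On every transcript the left side is at most $2(4sT)^2\|M\|^2$, because $\|Z\|^2,\|Z'\|^2\le4sT$. Bad transcripts thus contribute at most $Cs^3T^4\delta\|M\|^2\le C\|M\|^2$ to its expectation. Taking expectations and using (3) proves the lemma. ∎

### B.2 A signed density

From now on, $\mathbb E_\mu$ averages over uniform inputs $x_i=(a_i,\zeta_i)$ and $y_j=(b_j,\zeta'_j)$. The operator $\mathbb E_\pm$ averages over their signs only.

Let $B=B(x,y)$ be the matrix with entries $B_{ij}=W_{ij}h(x_i,y_j)$. Its norm does not depend on the signs. Define

$$w_\gamma(x,y)=\sum_{\mathfrak m}\gamma^{|\mathfrak m|}\prod_{(i,j)\in\mathfrak m}B_{ij},\qquad\mathcal D\Psi=\sum_{i,j}\mathbb E_{x_i,y_j\sim\mu}[B_{ij}\Psi],$$

where $\mathfrak m$ runs over all matchings in $[s]\times[s]$, including the empty one.

**Lemma B.2.** We have $\mathbb E_\pm w_\gamma=1$, and for every function $\Psi$,

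$$\frac{d}{d\gamma}\mathbb E_\mu[w_\gamma\Psi]=\mathbb E_\mu[w_\gamma\,\mathcal D\Psi].$$

If $\gamma\ge0$ and $\gamma\|B\|\le\theta:=1/(8\ln(2s))$, then $\mathbb E_\pm|w_\gamma|\le1+1/s$.

*Proof.* Averaging over the sign of one record removes all matchings that cover it. This proves the first claim. It also shows that

$$\partial_\gamma w_\gamma=\sum_{i,j}B_{ij}\,\mathbb E_{x_i,y_j\sim\mu}[w_\gamma].$$

The derivative formula follows because averaging operators are self-adjoint.

For the last claim, write $B_{ij}=\zeta_i\zeta'_jB^0_{ij}$. Since $\gamma\|B^0\|\le\theta$, there is a centered Gaussian vector $(z,z')$ with $\operatorname{Cov}z=\operatorname{Cov}z'=\theta I$ and $\mathbb Ez_iz'_j=\gamma B^0_{ij}$. Wick's formula gives the classical Gaussian representation of a matching polynomial:

$$w_\gamma=\mathbb E_{z,z'}\prod_i(1+\zeta_iz_i)\prod_j(1+\zeta'_jz'_j).$$

Now $(|1+z|+|1-z|)/2=\max\{1,|z|\}$. Averaging over the signs and applying Cauchy–Schwarz yields

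$$\mathbb E_\pm|w_\gamma|\le\mathbb E\prod_i\max\{1,|z_i|\}\prod_j\max\{1,|z'_j|\}\le\big(\mathbb E\max\{1,z_1^2\}\big)^s.$$

Finally,

$$\mathbb E\max\{1,z_1^2\}\le1+\sqrt{\mathbb Ez_1^4\cdot\mathbb P(|z_1|>1)}\le1+\sqrt6\,\theta e^{-1/(4\theta)}\le1+\frac1{8s^2},$$

and $(1+1/(8s^2))^s\le1+1/s$. ∎

**Lemma B.3.** There is a number $\beta$ with $4\rho\le\beta\le C\big(T^{-1/2}+\rho\sqrt{\log(2sT)}\big)$ such that $\mathbb P_\mu(\|B\|>\beta)\le(2s)^{-3}$.

*Proof.* We use the following form of the matrix Chernoff bound [13]. Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $\rho^2$. If its mean has norm at most $m$, then the sum has norm at most $e^2m+\rho^2\ln(N/\eta)$ with probability at least $1-\eta$. We apply this twice with $\eta=(2s)^{-3}/2$, taking all signs equal to 1.

The vectors $v_j=W_{\cdot j}\otimes A_{\cdot b_j}/\sqrt T$ are independent and have norm at most $\rho$. Also, $\mathbb E\sum_jv_jv_j^\top=WW^\top\otimes I/T$. Their Gram matrix is $\mathbb E[B^\top B\mid y]$. With probability at least $1-\eta$, this matrix therefore has norm at most $e^2/T+C\rho^2\log(2sT)$.

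Given $y$, the rows of $B$ are independent and have norm at most $\rho$. A second application, to $B^\top B$, gives $\|B\|^2\le e^4/T+C\rho^2\log(2sT)$. ∎

### B.3 End of the proof

Write $g=\sum_{i,j}G_{ij}W_{ij}$. We may assume $g>0$. Let $\hat S$ be the output of the protocol, and let $\Phi(x,y)=\mathbb E[\hat S\mid x,y]$. Then $\|S-\Phi\|_\infty\le R$.

For fixed $(x,y)$, let $X_i$ equal $x_i$ with probability $1/2$ and be drawn from $\mu$ otherwise. Define $Y_j$ likewise, all independently, and call their laws $p_i,q_j$. Put

$$\mathcal TF(x,y)=\mathbb EF(X,Y),\qquad\Psi=\mathcal T(S-\Phi).$$

The $(i,j)$ term of $\mathcal D$ annihilates every function that does not depend on $x_i$, or does not depend on $y_j$. Its output depends on neither. Hence $\mathcal DS=g$ and $\mathcal D\mathcal T=\frac14\mathcal T\mathcal D$. It follows that

$$\|\Psi\|_\infty\le R,\qquad\mathcal D\Psi=\tfrac14\,(g-\mathcal T\mathcal D\Phi).\tag{4}$$

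**The effect of privacy.** Run the protocol on $(X,Y)$. A change of measure gives $\mathcal T\mathcal D\Phi(x,y)=\mathbb E[\hat S\xi]$, where

$$\xi=\sum_{i,j}W_{ij}\,h(X_i,Y_j)\,\frac{\mu(X_i)\,\mu(Y_j)}{p_i(X_i)\,q_j(Y_j)}.$$

Each summand has mean zero in each argument, so $\xi=Z^\top MZ'$ for some matrix $M$. For mean-zero functions $\phi_i,\psi_j$, the associated bilinear form is $\sum_{i,j}W_{ij}\langle\phi_i,h\psi_j\rangle_{L^2(\mu)}$. Since $\mu\le2p_i$ and $\mu\le2q_j$, we get $\|M\|\le2\|W\|T^{-1/2}\le2T^{-1/2}$.

The output $\hat S$ is a function of $\Pi$, and $\mathbb E\xi=0$. By Cauchy–Schwarz and Lemma B.1,

$$|\mathcal T\mathcal D\Phi(x,y)|=\Big|\mathbb E\big[(\hat S-\mathbb ES(X,Y))\,\mathbb E[\xi\mid\Pi]\big]\Big|\le C\sqrt{s/T}\,\Big(R+\sqrt{\operatorname{Var}S(X,Y)}\Big).\tag{5}$$

**The effect of resampling.** The Hoeffding decomposition bounds $\operatorname{Var}S(X,Y)$ by

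$$Q(x,y)=\|G\|_F^2+\sum_i\mathbb E\Big(\sum_jG_{ij}h(X_i,y_j)\Big)^2+\sum_j\mathbb E\Big(\sum_iG_{ij}h(x_i,Y_j)\Big)^2,$$

and $Q\le3s\|G\|_F^2$ by Cauchy–Schwarz.

As a polynomial in the signs, $Q$ has constant term $3\|G\|_F^2$. Its other monomials have the form $\zeta_i\zeta_{i'}$ or $\zeta'_j\zeta'_{j'}$. Every nonconstant monomial of $w_\gamma$ contains signs of both holders. Therefore $\mathbb E_\pm[w_\gamma Q]=3\|G\|_F^2$. When $\gamma\|B\|\le\theta$, Lemma B.2 gives

$$\mathbb E_\pm[|w_\gamma|Q]\le3\|G\|_F^2+3s\|G\|_F^2\,\mathbb E_\pm\big[|w_\gamma|-w_\gamma\big]\le6\|G\|_F^2.$$

Combining this with (5) and $\mathbb E_\pm|w_\gamma|\le2$, we obtain under the same condition

$$\mathbb E_\pm\big|w_\gamma\,\mathcal T\mathcal D\Phi\big|\le C\sqrt{s/T}\,(R+\|G\|_F).\tag{6}$$

**Interpolation.** Let $\chi$ be the indicator of $\|B\|\le2\beta$. For $0\le\gamma\le\gamma_0:=\theta/(3\beta)$, put

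$$\varphi(\gamma)=\mathbb E_\mu[w_\gamma\chi\Psi].$$

By Lemma B.2, $|\varphi|\le2R$ and $\varphi'(\gamma)=\mathbb E_\mu[w_\gamma\mathcal D(\chi\Psi)]$. By the mean value theorem, $\varphi'(\gamma)\le4R/\gamma_0$ for some $\gamma$ in this interval.

Changing one $x_i$ and one $y_j$ changes $\|B\|$ by at most $4\rho\le\beta$. There are thus three regions, each invariant under changes of signs.

- Where $\|B\|\le\beta$, we have $\mathcal D(\chi\Psi)=\mathcal D\Psi$. This region has probability at least $7/8$ by Lemma B.3. By (4), (6) and $\mathbb E_\pm w_\gamma=1$, it contributes at least $\frac7{32}g-C\sqrt{s/T}\,(R+\|G\|_F)$ to $\varphi'(\gamma)$.
- Where $\beta<\|B\|\le3\beta$, we have $|\mathcal D(\chi\Psi)|\le s^2R$. By Lemmas B.2 and B.3, this region contributes at most $2s^2R/(2s)^3\le\rho R$ in absolute value.
- Where $\|B\|>3\beta$, we have $\mathcal D(\chi\Psi)=0$.

Consequently,

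$$\tfrac7{32}\,g\le C\sqrt{s/T}\,(R+\|G\|_F)+\rho R+96\,\beta R\ln(2s).$$

Inserting the bound on $\beta$ and using $\ln(2s)\le C\sqrt s$ proves Theorem 4.3. ∎

## Appendix C. The lower bounds

We use the usual two-point bound. Suppose that the output laws $P,P'$ on two inputs satisfy $P(O)\le eP'(O)+1/2$ for all $O$, and that the target values differ by $\Delta$. Let $O$ be the event that the output is closer to the first target. The probabilities $1-P(O)$ and $P'(O)$ cannot both be below $1/8$. So the MSE is at least $\Delta^2/32$ on one of the inputs.

### C.1 Theorem 4.1

Let $m=\lfloor1/\epsilon\rfloor$ and $s=\lfloor n/m\rfloor=\Theta(n\epsilon)$. By group privacy, the protocol is $(1,em\delta)$-DP with respect to changes of $m$ records, and $em\delta\le n^{-12}$.

Take the kernel that averages its arguments on $\{0,1\}$, and change $m$ records from 0 to 1. The two-point bound gives $\mathrm{MSE}^*_k=\Omega(s^{-2})$. This proves the theorem when $\min\{t,s^2\}\le C_1s$, where $C_1$ is a large absolute constant.

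Otherwise, let $T$ be the largest power of two with $4T+1\le t$ and $T\le s^2$. Then $T\ge\min\{t,s^2\}/9$. Embed two disjoint copies of $\Omega$ and a dummy value in $\mathbb X$. Let $f_2$ equal $h$ on pairs with one point in each copy, and 0 on all other pairs. Let $f$ be the average of $f_2$ over all pairs of its $k$ arguments. Then $U_f=U_{f_2}$.

Given $x,y\in\Omega^s$, Alice repeats each $x_i$ exactly $m$ times in the first copy, and Bob repeats each $y_j$ exactly $m$ times in the second. They fill their remaining records with the dummy value. With $G$ the all-ones $s\times s$ matrix,

$$U_f=m^2S(x,y)\Big/\binom{2n}2,\qquad m^2\Big/\binom{2n}2=\Theta(s^{-2}).$$

A protocol for $U_f$ with MSE $\mathcal E$ thus gives a protocol for $S$ with $R^2=O(s^4\mathcal E)$. It is $(1,(sT)^{-4})$-DP because $sT\le n^3$.

Apply Theorem 4.3 with $W=G/s$ and $\rho=s^{-1/2}\le\sqrt{s/T}$. This gives

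$$s\le C\sqrt{s/T}\,\big(s+R\log^{3/2}n\big).$$

For $C_1$ large enough, $C\sqrt{s/T}\le1/2$. Hence $R^2=\Omega(sT/\log^3n)$, and

$$\mathcal E=\Omega\Big(\frac{\min\{t,s^2\}}{s^3\log^3n}\Big).\qquad∎$$

### C.2 Theorem 4.2

Take $f(a,b)=(a+b)/2$ on $\{0,1\}$, and change the record at a vertex of degree $d$. The two-point bound gives $\mathrm{MSE}^*_E=\Omega(d^2/|E|^2)$.

Next, let $I,J$ attain $\kappa$ with $|I|=|J|=r_*$. Let $T$ be the largest power of two with $2T+1\le t$. It exists because $t\ge C_0|E|/\kappa^2\ge C_0$, and it satisfies $t/5\le T\le r_*$.

Use the kernel $h$ on a copy of $\Omega$ in $\mathbb X$, extended by zero. Fix all records outside $I$ and $J$ to a value outside this copy. Then $|E|\,U_{f,E}$ is the sum $S$ associated with $G_{I\times J}$.

Apply Theorem 4.3 with $s=r_*$ and $\rho=1$, taking for $W$ an orthogonal polar factor of $G_{I\times J}$. The privacy hypothesis holds because $r_*T\le n^2$. Since $T\le r_*$, we obtain

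$$\kappa\sqrt{r_*}\le C\sqrt{r_*/T}\,\big(\sqrt{|E|}+R\log^{3/2}n\big).$$

For $C_0$ large enough, the assumption $t\kappa^2\ge C_0|E|$ makes the term containing $\sqrt{|E|}$ at most half of the left side. Therefore $R^2=\Omega(t\kappa^2/\log^3n)$. Dividing by $|E|^2$ completes the proof. ∎
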